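# Information Rates Over Multi-View Channels With Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-view channel gives the receiver $d$ independent noisy copies of its input. Rameshwar and Weinberger studied how fast its mutual information and dispersion approach the input entropy and varentropy when the input alphabet is fixed. We let the blocklength tend to infinity first. The input may be any function of an irreducible aperiodic finite Markov chain, and the channel any indecomposable finite-state channel whose output statistics identify the input locally. We show that the information rate approaches the entropy rate with exact exponent $\rho_\star$, assumed finite. This is the infimum of the Chernoff information over inputs that differ in finitely many letters and are both possible given all the other letters. The dispersion rate approaches the varentropy rate at least this fast, and exactly this fast when the varentropy rate is zero. Under a support condition met by every memoryless channel, the two-sided estimates are tight up to polynomial factors in $d$. The exponent $\rho_\star$ can exceed the exponent of every fixed blocklength, and it is not determined by the support of the input.

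## I. Introduction

Suppose that a sequence is written once and read $d$ times, each read being corrupted independently of the others. As $d$ grows, the reads should reveal the sequence, and we would like to know how quickly they do. The question arises in DNA storage, where sequences obey constraints and are read repeatedly by a device whose errors have memory.

For a single letter $X$ sent through a discrete memoryless channel (DMC), Rameshwar and Weinberger [1, Thm. III.1] state that two gaps equal $\exp(-d\rho+\Theta(\log d|\mathcal X|))$. One is between the mutual information and the entropy, and the other is between the dispersion and the varentropy. Here $\rho$ is the smallest Chernoff information between two rows of the channel. Exponential convergence of the mutual information and of the error probability has a longer history [2]–[4], and the same exponent governs other leakage measures [5], [6].

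These results on the mutual information keep the input alphabet fixed. For blocks of length $n$, the estimate in [1, Cor. V.1] has an error term of order $n$ in the exponent, so it does not control per-letter rates as $n\to\infty$. Channels with memory are proposed in [1] as a direction for further work.

In this work, we extend the theorem to the information and dispersion rates of hidden Markov inputs over indecomposable finite-state channels. We assume that the channel distinguishes the input locally, which is the analogue of having distinct rows, and that the new exponent $\rho_\star$ is finite. This exponent is not in general the limit of the fixed-blocklength exponents. Our dispersion bound is two-sided for inputs of zero varentropy rate and one-sided otherwise. Some restriction is necessary: we show that the dispersion lower bound stated in [1] fails for a nonuniform input to an erasure channel.

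Earlier work on rates with memory considered a single view and small noise, for example constrained inputs to the binary symmetric channel (BSC) [7] and sources with rare erasures [8]. Our use of error events, and of a genie who reveals the remaining inputs, follows Forney's analysis of intersymbol interference [9]. In our setting, two candidate inputs need never return to a common hidden state. We replace this merging by exponential decay of conditional mutual information. Birch [10] and Travers [11] proved such decay under positivity and path-merging hypotheses. We prove it without them, using an exterior-power argument borrowed from Benoist, Fraas, Pautrat and Pellegrini [12].

Section II fixes notation, and Section III states the results. Section IV outlines the argument, Section V gives examples, and Section VI contains the proofs. Section VII lists open questions.

## II. Notation Conventions

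Logarithms are natural, and all alphabets are finite. For $E\subseteq\mathbb Z$ we write $X_E=(X_i)_{i\in E}$, and $X_1^n=X_{[1,n]}$. The expression $P(T\mid\mathcal F)$ denotes the conditional probability of the realized value of $T$, and $\|\cdot\|_q$ is the $L^q$ norm.

For measures $P,Q$ with densities $p,q$, the measure $P\wedge Q$ has density $\min(p,q)$ and total mass $\|P\wedge Q\|$. For probability measures, put
$$M_\lambda(P,Q)=\int p^{1-\lambda}q^\lambda,\qquad \mathsf C(P,Q)=-\log\inf_{0<\lambda<1}M_\lambda(P,Q).$$
The Chernoff bound reads $\|P^{\otimes d}\wedge Q^{\otimes d}\|\le e^{-d\mathsf C(P,Q)}$.

The positive constants $c$ and $K$ depend only on the source and the single-view channel. They may change from line to line.

## III. Main Results for Finite-State Channels

A *hidden Markov source* is a process $X_i=f(A_i)$, where $(A_i)_{i\in\mathbb Z}$ is a stationary, irreducible, aperiodic Markov chain on a finite set $\mathcal A$. A word is *admissible* if it has positive probability. An infinite sequence is admissible if all its subwords are.

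A finite-state channel is a kernel $W(y,s'\mid x,s)$ with state set $\mathcal S$. It is *indecomposable* if, for some $n_0$ and every input word of length $n_0$, there is a state reachable under that word from all initial states [13, Sec. 4.6]. Two state distributions driven by the same inputs then approach each other exponentially fast, uniformly in the inputs. Hence every $x\in\mathcal X^{\mathbb Z}$ determines a causal output law $W_x$ on $\mathcal Y^{\mathbb Z}$.

Given the source, we run $d$ independent copies of the channel. Let $\mathbf Y_i\in\mathcal Y^d$ and $\mathbf S_i\in\mathcal S^d$ be their outputs and states at time $i$. With $\iota_n=\log\big(P(X_1^n\mid\mathbf Y_1^n)/P(X_1^n)\big)$, the information and dispersion rates are
$$\bar I^{(d)}=\lim_n\tfrac1n\mathbb E\,\iota_n,\qquad \bar V^{(d)}=\lim_n\tfrac1n\operatorname{Var}\iota_n.$$
We write $\bar{\mathsf H}$ for the entropy rate of $X$. Its varentropy rate and conditional varentropy rate are
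$$\bar{\mathsf V}=\lim_n\tfrac1n\operatorname{Var}\log P(X_1^n),\qquad \bar U^{(d)}=\lim_n\tfrac1n\operatorname{Var}\log P(X_1^n\mid\mathbf Y_1^n).$$

We use two conditions on the channel.

- $W$ *distinguishes* $X$ if, for some $r\ge0$, any two admissible words of length $2r+1$ with different middle letters have different output laws, whatever the two initial state distributions.
- $W$ is *regular* if the support of $W(\cdot,\cdot\mid x,s)$ does not depend on $s$.

A regular channel is indecomposable. Every DMC is regular, and a DMC with distinct rows distinguishes every source.

To motivate the exponent, imagine a receiver who is told all inputs outside $[1,m]$. It can confuse two words on $[1,m]$ only if both remain possible given this background. For $u\in\mathcal X^m$, define a measure on backgrounds by
$$\nu_u(\cdot)=\mathbb P\big[X_1^m=u,\ X_{\mathbb Z\setminus[1,m]}\in\cdot\,\big].$$
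Call distinct words $u,u'$ of equal length *interchangeable* if $\nu_u\wedge\nu_{u'}\ne0$. Let $z[u]$ be the sequence obtained by inserting $u$ into the background $z$, and set
$$\rho_\star=\inf_{u,u'\ \text{interchangeable}}\ \ \operatorname*{ess\,inf}_{z\sim\nu_u\wedge\nu_{u'}}\ \mathsf C\big(W_{z[u]},W_{z[u']}\big).\tag{1}$$

**Theorem III.1.** *Let $X$ be a hidden Markov source, and let $W$ be an indecomposable finite-state channel that distinguishes $X$. Assume $\rho_\star<\infty$. Then the limits above exist, $\rho_\star>0$, and the following hold for all large $d$.*

1. *The information rate satisfies*
$$e^{-d\rho_\star-o(d)}\le\bar{\mathsf H}-\bar I^{(d)}\le d^Ke^{-d\rho_\star},\tag{2}$$
*and $\bar U^{(d)}$ satisfies the same two bounds.*
2. *The dispersion rate satisfies*
$$\big|\bar V^{(d)}-\bar{\mathsf V}\big|\le d^Ke^{-d\rho_\star}.\tag{3}$$
*If $\bar{\mathsf V}=0$, then $\bar V^{(d)}=\bar U^{(d)}$, so its exponent is exactly $\rho_\star$.*
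3. *If $W$ is regular, the term $o(d)$ in the lower bounds can be replaced by $K\log d$.*

For an i.i.d. input to a DMC, the rates are the single-letter quantities of [1]. All distinct admissible words of equal length are then interchangeable, so $\rho_\star=\rho$. For a fixed DMC we thus recover [1, Thm. III.1], apart from its dispersion lower bound for nonuniform inputs, which is false in general (Section V-C).

The condition $\bar{\mathsf V}=0$ holds for the uniform i.i.d. input and for the maximum-entropy Markov chain on a primitive constraint graph.

For regular channels, optimizing the input does not improve on the exponent of the uniform input.

**Theorem III.2.** *Let $W$ be regular and distinguish the uniform i.i.d. source, and suppose that this source has $\rho_\star<\infty$. Then the capacity of the $d$-view channel is*
$$C^{(d)}=\log|\mathcal X|-\exp\big(-d\rho_\star+O(\log d)\big).$$

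## IV. Proof Sketch of Main Results

The starting point is a screening property. Given the inputs and outputs on $k$ consecutive positions, the past and the future are independent up to an error that is exponentially small in $k$ and only linear in $d$. A stretch of length $O(d)$ therefore makes this error much smaller than $e^{-d\rho_\star}$.

We decode $X_0$ from a window of length $O(d)$. Error patterns of large weight are unlikely because $W$ distinguishes $X$. There are only polynomially many patterns of bounded weight, and each leaves a long correct stretch on both sides of the origin. Screening compares such a pattern with the problem in which the entire background is known, whose error is at most $e^{-d\rho_\star}$. Revealing the background also gives the lower bound.

For the variances, we first show that a blocklength exponential in $d$ approximates the rates well enough. At that blocklength, screening reduces the covariance of $\log P(X_1^n\mid\mathbf Y_1^n)$ with a local variable to a covariance involving only $O(d)$ inputs. One choice of local variable gives (3). Another gives the lower bound on $\bar U^{(d)}$.

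## V. Evaluation of the Exponent and Some Examples

### A. Interchangeable Words

Let $\mu_a^-$ and $\mu_a^+$ be the laws of $(X_i)_{i<0}$ and $(X_i)_{i>0}$ given $A_0=a$.

**Lemma V.1.** *Distinct words $u,u'\in\mathcal X^m$ are interchangeable if and only if they are the images of positive-probability paths $a_1^m$ and $b_1^m$ with $\mu^-_{a_1}\not\perp\mu^-_{b_1}$ and $\mu^+_{a_m}\not\perp\mu^+_{b_m}$. In that case $\|\nu_u\wedge\nu_{u'}\|\ge c^m$.*

*Proof.* By the Markov property,
$$\nu_u=\sum_{a_1^m:\,f(a_1^m)=u}\mathbb P[A_1^m=a_1^m]\ \mu^-_{a_1}\otimes\mu^+_{a_m}.$$
Two finite sums of measures are mutually singular exactly when every pair of summands is. Two products are singular if one pair of factors is, and in any case their overlap is at least the product of the overlaps of the factors. The last claim follows because there are finitely many pairs of end states and finitely many positive transition probabilities. ∎

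Suppose that memoryless noise acts on a sliding-window function of a Markov input, as in a quantized intersymbol interference channel. Take $X$ to be the noiseless signal, with letters that have equal rows merged. The channel is then automatically regular and distinguishing. The background plays no role in (1), so $\rho_\star$ is the least Chernoff information among the pairs in Lemma V.1.

For an example with random states, take a Gilbert–Elliott channel $Y_i=x_i\oplus N_i$, with positive state transitions and crossover probabilities in $(0,1/2)$. Both theorems apply. For the uniform input, symmetry in $\lambda$ gives $\rho_\star$ as the infimum of the Bhattacharyya distance between the laws of $N$ and $N\oplus e$, over nonzero patterns $e$ of finite weight.

### B. The Limits in $n$ and $d$ Do Not Commute

Let $B_i$ be i.i.d. $\mathrm{Ber}(p)$ with $0<p<1$, and send $X_i=B_i\oplus B_{i-1}$ through a BSC of Chernoff information $\rho\in(0,\infty)$. Every word is admissible. By [1, Thm. III.1], $\mathsf H(X_1^n\mid\mathbf Y_1^n)$ has exponent $\rho$ for each fixed $n$. In contrast,
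$$\rho_\star=\begin{cases}\rho,&p=1/2,\\ 2\rho,&p\ne1/2.\end{cases}$$

The first case is the i.i.d. one. In the second, take $A_i=(B_{i-1},B_i)$. The partial sums of the future inputs reproduce $B$ up to complementation. By the law of large numbers, the futures from $B_0=0$ and $B_0=1$ are mutually singular, and the same holds for pasts. By Lemma V.1, interchangeable words therefore have equal parity, so they differ in at least two letters. Flipping one interior bit $B_i$ attains this distance.

A variant shows that the distinguishing hypothesis cannot be dropped. Let the input be uniform i.i.d., and let the *channel* pass $x_i\oplus x_{i-1}$ through the BSC. Every finite modification changes at least two differences, so (1) gives $2\rho$. But the differences are uniform i.i.d., so the information rate has exponent $\rho$.

### C. Cancellation in the Dispersion

Send an i.i.d. $\mathrm{Ber}(p)$ input, of entropy $\mathsf H$ and varentropy $\mathsf V$, through an erasure channel with erasure probability $e^{-\rho}$. The information density is $0$ if all views are erased and $-\log P(X)$ otherwise. Hence
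$$\bar V^{(d)}-\mathsf V=e^{-d\rho}(\mathsf H^2-\mathsf V)-e^{-2d\rho}\,\mathsf H^2.$$
The coefficient $\mathsf H^2-\mathsf V$ is positive at $p=1/2$. It is negative for small $p$, since $\mathsf H^2\sim p^2\log^2p$ and $\mathsf V\sim p\log^2p$. At a root, the gap has exponent $2\rho$. Thus (3) has no matching lower bound for all inputs, even without memory.

## VI. Proofs

We work under the hypotheses of Theorem III.1 and write $\xi_i=(X_i,\mathbf Y_i)$.

### A. Decay of Dependence

**Lemma VI.1.** *If $\zeta$ is a function of a stationary finite Markov chain, then $I(\zeta_{k+1};\zeta_{\le0}\mid\zeta_1^k)$ decays exponentially in $k$.*

*Proof.* Write word probabilities as $p(w)=\pi T_w\mathbf 1$. Here $T_w$ is the product of the nonnegative matrices attached to the letters of $w$, and we may assume that the stationary vector $\pi$ is positive.

Let $\mathcal V$ be the span of the row vectors $\pi T_u$, modulo the subspace annihilated by all the columns $T_v\mathbf 1$. Empty words are allowed. Each $T_w$ induces a map $\hat T_w$ on $\mathcal V$. Fix a Euclidean norm on $\mathcal V$, and put
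$$\Phi(k)=\sum_{|w|=k}\big\|{\textstyle\bigwedge^2}\hat T_w\big\|^{1/2}.$$
Then $\Phi(k+l)\le\Phi(k)\Phi(l)$.

The vectors $\pi T_u$ span $\mathcal V$, and the columns $T_v\mathbf 1$ span its dual. So $\|\bigwedge^2\hat T_w\|$ is at most a constant times the largest of the numbers
$$\Delta_w=|p(uwv)p(u'wv')-p(uwv')p(u'wv)|,$$
where $u,u',v,v'$ range over words of length at most some fixed $m$. By stationarity,
$$I(\zeta_{1-m}^0;\zeta_{k+1}^{k+m}\mid\zeta_1^k)=\mathsf H(\zeta_{k+1}^{k+m}\mid\zeta_1^k)-\mathsf H(\zeta_{k+1}^{k+m}\mid\zeta_{1-m}^k)\longrightarrow0.$$
The ratio $\Delta_w/p(w)^2$ is at most one, and it vanishes when these two outer blocks are independent given $\zeta_1^k=w$. Pinsker's inequality therefore gives $\sum_w\Delta_w^{1/2}\to0$. Thus $\Phi(k)\to0$, and submultiplicativity makes the decay exponential.

We have $\|\pi T_u\|_1=p(u)$ and $\|\bigwedge^2\hat T_w\|^{1/2}\le\|\hat T_w\|\le Kp(w)$. So, for any word $u$, any letter $z$ and $p(w)>0$,
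$$\Big|p(uwz)-\frac{p(uw)p(wz)}{p(w)}\Big|\le\frac{Kp(u)\|\bigwedge^2\hat T_w\|}{p(w)}\le Kp(u)\big\|{\textstyle\bigwedge^2}\hat T_w\big\|^{1/2}.$$
Sum over $z$, over $|w|=k$, and over $u$ of any fixed length. The predictions of $\zeta_{k+1}$ with and without the additional past differ by at most $K\Phi(k)$ in expected total variation. Entropy is Hölder continuous on a finite simplex, and the lemma follows. ∎

**Lemma VI.2.** *There is $\theta\in[e^{-1/3},1)$ such that the following hold for all $d,k\ge1$.*

*(a) $I(\xi_{\le0};\xi_{>k}\mid\xi_1^k)\le Kd\theta^{6k}$, and the same holds with $X$ in place of $\xi$.*

*(b) If $E$ is a finite interval and $D\subset E$ avoids its first and last $k$ positions, then*
$$I(X_D;\xi_{\mathbb Z\setminus E}\mid X_{E\setminus D},\mathbf Y_E)\le Kd\theta^{6k}.$$

*(c) If $F$ is a function of $\xi_{\le0}$ and $G$ a function of $\xi_{\ge k}$, then*
$$|\operatorname{Cov}(F,G)|\le Kd\theta^k\|F\|_2\|G\|_2.$$

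*Proof.* (a) Let $\delta_k^{(d)}=I(\xi_{k+1};\xi_{\le0}\mid\xi_1^k)$, where $\xi=X$ when $d=0$. Let $Y$ denote one view. Causality and conditional independence of the views give
$$\mathsf H(\xi_{k+1}\mid\xi_{\le k})=\mathsf H(X_{k+1}\mid X_{\le k})+d\,\mathsf H(Y_{k+1}\mid X_{\le k+1},Y_{\le k}),$$
while dropping conditioning gives
$$\mathsf H(\xi_{k+1}\mid\xi_1^k)\le\mathsf H(X_{k+1}\mid X_1^k)+d\,\mathsf H(Y_{k+1}\mid X_1^{k+1},Y_1^k).$$
Hence $\delta_k^{(d)}\le\delta_k^{(0)}+d\,\delta_k^{(1)}$. The left side of (a) equals $\sum_{j\ge k}\delta_j^{(d)}$. Apply Lemma VI.1 to $X$ and to $(X,Y)$.

(b) Split $\mathbb Z$ into consecutive intervals $L,G,B,G',R$, where $G$ and $G'$ are the first and last $k$ positions of $E$. By the chain rule, the quantity in (b) is at most
$$I(\xi_B;\xi_L,\xi_R\mid\xi_G,\xi_{G'})\le I(\xi_L;\xi_B,\xi_{G'}\mid\xi_G)+I(\xi_L,\xi_G,\xi_B;\xi_R\mid\xi_{G'}).$$
Now use (a).

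(c) Start the Markov chain $(A_i,\mathbf S_i,\mathbf Y_i)$ from two states. Couple the source during the first half of the $k$ steps, and then couple each view's state. The coupling fails with probability at most $Kde^{-ck}$, which bounds the $\phi$-mixing coefficient. Ibragimov's inequality $|\operatorname{Cov}(F,G)|\le2\phi^{1/2}\|F\|_2\|G\|_2$ [14] completes the proof. ∎

From now on, fix
$$k=\lceil20d\rho_\star/\log(1/\theta)\rceil,\qquad\text{so that}\quad k=O(d),\quad\theta^k\le e^{-20d\rho_\star}.$$

### B. Convergence of the Information Rate

For a finite set $D\subset E$ and distinct $u,u'\in\mathcal X^D$, let
$$\Omega_E(D,u,u')=\mathbb E\min_{v\in\{u,u'\}}\mathbb P[X_D=v\mid X_{E\setminus D},\mathbf Y_E].$$
By concavity of the minimum, conditioning on less cannot decrease this quantity.

For $E=\mathbb Z$, let $q,q'$ be the conditional probabilities of $u,u'$ given $z=X_{\mathbb Z\setminus D}$. Then $\Omega_{\mathbb Z}=\mathbb E\|qW_{z[u]}^{\otimes d}\wedge q'W_{z[u']}^{\otimes d}\|$. When $D$ is an interval, $\min(q,q')$ is the density of $\nu_u\wedge\nu_{u'}$. So (1) and the Chernoff bound give
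$$\int\big\|W_{z[u]}^{\otimes d}\wedge W_{z[u']}^{\otimes d}\big\|\,\mathrm d(\nu_u\wedge\nu_{u'})(z)\ \le\ \Omega_{\mathbb Z}(D,u,u')\ \le\ e^{-d\rho_\star}.\tag{4}$$
The upper bound holds for every finite $D$. Indeed, filling the holes of $D$ with the letters of $z$ shows that the Chernoff information is at least $\rho_\star$ almost surely on $\{qq'>0\}$.

**Lemma VI.3.** *There are $c_0,K_0>0$ with the following properties. Admissible $x,x'\in\mathcal X^{\mathbb Z}$ that differ in $w$ places satisfy $\mathsf C(W_x,W_{x'})\ge c_0w$. In particular, $\rho_\star>0$. If $E$ is a finite interval and $u,u'$ differ everywhere on $D$, then*
$$\Omega_E(D,u,u')\le e^{-d(c_0|D|-K_0)}.$$

*Proof.* By compactness, the pairs of output laws in the definition of "distinguishes" have $M_{1/2}\le\beta$ for some $\beta\in(0,1)$. Put $c_0=\log(1/\beta)/(2r+1)$.

Among $w$ disagreements, at least $w/(2r+1)$ are centers of disjoint windows of length $2r+1$. Compute $M_{1/2}$ on an interval containing these windows by summing over outputs backward in time. Conditioning on earlier outputs only changes the two state distributions. Hence each window contributes a factor at most $\beta$, and every other position a factor at most one. Data processing gives the first claim.

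For the second claim, discard the at most $2r$ disagreements near the ends of $E$. Given $X_E$, the law of $\mathbf Y_E$ is a mixture over $|\mathcal S|^d$ initial state vectors. Subadditivity of the square root bounds $M_{1/2}$ between two such mixtures by $|\mathcal S|^de^{-dc_0(|D|-2r)}$. Finally use $\min(a,b)\le\sqrt{ab}$, and sum over $X_{E\setminus D}$ by Cauchy–Schwarz. ∎

Fix an integer $w_0$ with $c_0w_0/2\ge K_0+\rho_\star+1$, and set $\ell=w_0k=O(d)$.

**Proposition VI.1.** *For large $d$, there is an estimate $\hat X_0$ based on $\mathbf Y_{[-\ell,\ell]}$ such that*
$$\mathbb P[\hat X_0\ne X_0]\le d^Ke^{-d\rho_\star}.$$
*Consequently $\mathsf H(X_0\mid\mathbf Y_{[-\ell,\ell]})\le d^Ke^{-d\rho_\star}$.*

*Proof.* Let $E=[-\ell,\ell]$, and take the middle letter of the most probable value of $X_E$ given $\mathbf Y_E$. If $x$ is sent and $x'$ is chosen, then $P(x,\mathbf y)\le P(x',\mathbf y)$. Grouping pairs by their set of disagreements gives
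$$\mathbb P[\hat X_0\ne X_0]\le\sum_{D\ni0}\ \sum_{u,u'}\Omega_E(D,u,u'),$$
where $u,u'$ differ everywhere on $D$. At most $(|E||\mathcal X|^2)^w$ terms have $|D|=w$.

For large $d$ we have $|E||\mathcal X|^2\le\frac12e^{c_0d/2}$. By Lemma VI.3, the terms with $w>w_0$ total at most
$$\sum_{w>w_0}2^{-w}e^{-d(c_0w/2-K_0)}\le e^{-d\rho_\star}.$$

Now let $|D|\le w_0$. Each side of the origin consists of $w_0$ blocks of length $k$, and one of them misses $D$. Let $E'$ be the interval that begins and ends with these two blocks, and put $D'=D\cap E'$. Enlarging the two events and conditioning on less gives
$$\Omega_E(D,u,u')\le\Omega_{E'}(D',u_{D'},u'_{D'}).$$
By Lemma VI.2(b) and Pinsker's inequality, the right side exceeds $\Omega_{\mathbb Z}(D',u_{D'},u'_{D'})$ by at most $Kd\theta^k$. By (4), it is therefore at most $2e^{-d\rho_\star}$. There are at most $d^K$ such terms, which proves the first claim. The second is Fano's inequality. ∎

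The lower bounds use a standard change of measure (compare [15]). We include the proof to cover unequal supports.

**Lemma VI.4.** *If $\mathsf C(P,Q)<\infty$, then $\|P^{\otimes d}\wedge Q^{\otimes d}\|\ge e^{-d\mathsf C(P,Q)-o(d)}$. If $|\log(q/p)|\le b$ on the common support, the factor $e^{-o(d)}$ can be replaced by $c_b/\sqrt d$ for all $d\ge1$, where $c_b>0$ depends only on $b$.*

*Proof.* Extend $M_\lambda$ continuously to $[0,1]$, and let $\lambda$ be a minimizer. Let $R$ be the law proportional to $p^{1-\lambda}q^\lambda$ on the common support, and let $Z=\log(q/p)$. By minimality, $\mu=\mathbb E_RZ$ is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. It is finite because $e^{-\lambda Z}$ and $e^{(1-\lambda)Z}$ are $R$-integrable.

If $\Sigma$ is a sum of $d$ independent copies of $Z$ under $R$, then in all three cases
$$e^{d\mathsf C(P,Q)}\|P^{\otimes d}\wedge Q^{\otimes d}\|=\mathbb E\min\big(e^{-\lambda\Sigma},e^{(1-\lambda)\Sigma}\big)\ge\mathbb E\,e^{-|\Sigma-d\mu|}.$$
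The law of large numbers gives the first claim.

For the second, assume $b>0$, and let $s^2=\operatorname{Var}\Sigma\le db^2$. If $s<20b$, Chebyshev's inequality gives $\mathbb P[|\Sigma-d\mu|\le40b]\ge3/4$. Otherwise the Berry–Esseen error is at most $2b/s$, so
$$\mathbb P[|\Sigma-d\mu|\le20b]\ge 9b/s-4b/s\ge d^{-1/2}.\qquad∎$$

For regular channels, the infimum in (1) is nearly attained by short words.

**Lemma VI.5.** *Let $W$ be regular. For large $d$ there are distinct words $v,v'$ of length $O(\log d)$ with $\|\nu_v\wedge\nu_{v'}\|\ge d^{-K}$ such that*
$$\|P^{\otimes j}\wedge Q^{\otimes j}\|\ge c\,d^{-1/2}e^{-j\rho_\star},\qquad1\le j\le d,$$
*in each of the following cases:*

*(i) $P=W_{z[v]}$ and $Q=W_{z[v']}$, for any background $z$;*

*(ii) $P$ and $Q$ are the laws of the outputs and final state when $v$ and $v'$ are sent from any common initial state.*

*Proof.* We first show that $M_\lambda(P,Q)$ is determined locally. Consider two words whose disagreement set $D$ has size at most $w_0$ and lies at least $2m$ from both ends. Let $E_1,E_2,\dots$ be the components of the set of positions within distance $2m$ of $D$. Call the list of restrictions of the two words to these intervals their *profile*.

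By regularity, each column of each matrix $(W(y,s'\mid x,s))_{s,s'}$ is zero or strictly positive. Birkhoff's theorem says that a positive matrix strictly contracts Hilbert's projective metric [16, Ch. 3]. Hence the conditional law of the state is determined, up to factors $1+O(\vartheta^m)$, by the last $m$ inputs and outputs, for some $\vartheta<1$. The same holds for the conditional probability of the next output given its input. That probability is either zero, according to the current input and output alone, or at least $c$.

Write the likelihood ratio $\Lambda$ of $Q$ to $P$ as the product of the ratios of these conditional probabilities. A factor lying $t\geq1$ positions after the most recent disagreement is $1+O(\vartheta^t)$. In case (ii), the final state contributes one more factor $1+O(\vartheta^m)$. Thus $\Lambda\in\{0\}\cup[1/K,K]$.

Keep only the factors at most $m$ positions after a disagreement, and compute each from the preceding $m$ positions, starting in a fixed state. This gives
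$$\Lambda=(1+O(m\vartheta^m))\tilde\Lambda,$$
where $\tilde\Lambda$ is a function, determined by the profile, of the outputs within distance $m$ of $D$. In each $E_i$, those outputs begin only after $m$ inputs. Since the state forgets its starting value, their joint law under $P$ is within $O(\vartheta^m)$ in total variation of a product law determined by the profile, after increasing $\vartheta$ if necessary. So the profile determines $M_\lambda(P,Q)=\mathbb E_P\Lambda^\lambda$ up to $O(m\vartheta^m)$, uniformly in $\lambda\in(0,1)$ and over cases (i) and (ii).

Take $m=O(\log d)$ with $m\vartheta^m\le1/d$. By (1), some interchangeable pair has Chernoff information at most $\rho_\star+1/d$ on a set of backgrounds of positive measure. Pad the pair with $2m$ letters on each side, choosing a padding that meets this set in positive measure. The padded words are interchangeable, and they differ in at most $w_0$ places by Lemma VI.3.

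Take paths $a,b$ for the padded words as in Lemma V.1. Whenever a stretch outside $\bigcup_iE_i$ contains positions $t<t'$ with $(a_t,b_t)=(a_{t'},b_{t'})$, delete positions $t+1,\dots,t'$ from both paths. This preserves positivity, the end states and the profile. At the end, each of the at most $w_0+1$ stretches has length at most $|\mathcal A|^2$.

The resulting words $v,v'$ have length $O(m)$, so $\|\nu_v\wedge\nu_{v'}\|\ge d^{-K}$ by Lemma V.1. Their profile is unchanged, so $\mathsf C(P,Q)\le\rho_\star+K/d$ in both cases. Apply the second part of Lemma VI.4. ∎

*Proof of Theorem III.1 for the information rate.* Let $\omega_d$ be the largest value of $\Omega_{\mathbb Z}(D,u,u')$ over intervals $D$ of length at most $d$ and distinct words $u,u'$.

Given $\eta>0$, fix a pair whose Chernoff information is below $\rho_\star+\eta$ on a set of positive $\nu_u\wedge\nu_{u'}$-measure. By (4), Lemma VI.4 and Fatou's lemma, $\omega_d\ge e^{-d(\rho_\star+\eta)}$ for large $d$. Together with Lemma VI.5(i), this gives
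$$\omega_d\ge e^{-d\rho_\star-o(d)},\qquad\text{and}\qquad\omega_d\ge d^{-K}e^{-d\rho_\star}\ \text{ if $W$ is regular}.\tag{5}$$

The rate $\bar I^{(d)}$ exists as a signed sum of three entropy rates, and
$$\bar{\mathsf H}-\bar I^{(d)}=\lim_n\tfrac1n\mathsf H(X_1^n\mid\mathbf Y_1^n).$$
The upper bound in (2) follows from Proposition VI.1 and subadditivity of entropy.

For the lower bound, let $D$ attain $\omega_d$. The entropy of a distribution is at least one minus its largest mass, and hence at least the smaller of any two masses. Therefore
$$\mathsf H(X_1^n\mid\mathbf Y_1^n)\ge\lfloor n/d\rfloor\,\mathsf H(X_D\mid X_{\mathbb Z\setminus D},\mathbf Y_{\mathbb Z})\ge\lfloor n/d\rfloor\,\omega_d.$$
Now use (5). ∎

*Proof of Theorem III.2.* The $d$-view channel is indecomposable. Its capacity is thus the limit of $\frac1n\max I(X_1^n;\mathbf Y_1^n)$ from any initial state [13, Sec. 4.6]. Conditioning on the initial state changes a mutual information by $O(d)$, so (2) for the uniform input gives the lower bound on $C^{(d)}$.

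For the upper bound, take $v,v'$ from Lemma VI.5, and cut time into blocks of their length. Give the receiver the states of all views at the end of each block. For each initial state vector, one block is a channel with $N=|\mathcal X|^{|v|}\le d^K$ inputs.

Group the views by initial state. Overlaps are supermultiplicative under products, so Lemma VI.5(ii) shows that the rows $v,v'$ have overlap $\omega\ge d^{-K}e^{-d\rho_\star}$. If an input law gives both words mass at least $1/(2N)$, its equivocation is at least $\omega/(2N)$. Otherwise Pinsker's inequality bounds its entropy by $\log N-1/(2N^2)$. Each block channel therefore has capacity at most $\log N-\omega/(2N^2)$. The chain rule over blocks gives
$$C^{(d)}\le\log|\mathcal X|-\frac{\omega}{2N^2|v|}.\qquad∎$$

### C. Convergence of the Dispersion Rate

**Lemma VI.6.** *Let $T$ take at most $N\ge2$ values, and let $\mathcal F\subseteq\mathcal G$. Then $\|\log P(T\mid\mathcal F)\|_4\le K\log N$, and*
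$$\|\log P(T\mid\mathcal G)-\log P(T\mid\mathcal F)\|_2\le K\,I(T;\mathcal G\mid\mathcal F)^{1/6}\log N.$$

*Proof.* The first bound follows from
$$\mathbb P[-\log P(T\mid\mathcal F)>t]\le Ne^{-t}.\tag{6}$$
Let $\Delta$ be the difference of logarithms and $I=\mathbb E\Delta$. By the first bound, we may assume $I\le1$. Using $\log x\le x-1$ and Pinsker's inequality, we get $\mathbb E\Delta^-\le\sqrt{I/2}$. Hence $\|\Delta\|_1\le3\sqrt I$. Finally, $\|\Delta\|_2\le\|\Delta\|_1^{1/3}\|\Delta\|_4^{2/3}$. ∎

**Lemma VI.7.** *For intervals $E$, let $F_E$ be $\log P(X_E)$, or $\log P(X_E\mid\mathbf Y_E)$, or their difference. Put $\sigma_n^2=\operatorname{Var}F_{[1,n]}$. Then $\sigma=\lim_n\sigma_n/\sqrt n$ exists, and for all $n,d\ge1$,*
$$\Big|\frac{\sigma_n}{\sqrt n}-\sigma\Big|\le\frac{Kd\log(2dn)}{\sqrt n}.$$
*In particular, $\sigma\le Kd\log(2d)$.*

*Proof.* Let $\zeta$ be $X$, $\mathbf Y$ or $\xi$. For adjacent intervals $L,R$, put
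$$\Gamma=\log\frac{P(\zeta_L,\zeta_R)}{P(\zeta_L)P(\zeta_R)}.$$
Clearly $\mathbb Ee^{-\Gamma}\le1$. The two blocks are independent given the boundary state $T=(A_i,\mathbf S_i)$. Cauchy–Schwarz gives
$$\mathbb Ee^\Gamma=\sum_{l,r}\frac{P(l,r)^2}{P(l)P(r)}\le\sum_{l,t}P(t\mid l)P(l\mid t)\le|\mathcal A||\mathcal S|^d.$$
So $\|\Gamma\|_2\le Kd$. Since $F_E$ is a signed sum of terms $\log P(\zeta_E)$, we obtain
$$\|F_{L\cup R}-F_L-F_R\|_2\le Kd,\qquad\|F_E\|_2\le Kd|E|.$$

Both $F_{[1,n+m]}$ and $F_{[1,n]}+F_{[n+t+1,n+t+m]}$ are therefore within $Kdt$ of $F_{[1,n+m+t]}$ in $L^2$. For a suitable $t=O(\log(2d(n+m)))$, Lemma VI.2(c) bounds the covariance of the two summands by one in absolute value. Hence
$$\Big|\sigma_{n+m}-\sqrt{\sigma_n^2+\sigma_m^2}\Big|\le Kd\log(2d(n+m)).$$

Fix $n$. Let $e_j$ be the largest value of $|\sigma_{\sum n_i}-(\sum\sigma_{n_i}^2)^{1/2}|$ over lists of at most $2^j$ lengths $n_i\le n$. Then $e_0=0$, and splitting a list in two gives
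$$e_{j+1}\le\sqrt2\,e_j+Kd\log(2^{j+2}dn).$$
Thus $e_j\le K2^{j/2}d\log(2dn)$. Cutting $[1,N]$ into blocks of length $n$ and one remainder yields
$$\limsup_{N\to\infty}\Big|\frac{\sigma_N}{\sqrt N}-\frac{\sigma_n}{\sqrt n}\Big|\le\frac{Kd\log(2dn)}{\sqrt n}.$$
Letting $n\to\infty$ proves convergence, and the same display gives the bound. For the last claim, take $n=1$. ∎

For a given blocklength $n$ and $B\subseteq[1,n]$, write
$$J_B=-\log P(X_B\mid\mathbf Y_1^n)\ge0,\qquad J=J_{[1,n]}.$$

**Lemma VI.8.** *Let $g$ be a function of $\xi_E$ for an interval $E$. Let $B\subseteq[1,n]$ be $E$ extended by $2k$ positions on each side. Then*
$$|\operatorname{Cov}(J,g)-\operatorname{Cov}(J_B,g)|\le Kdn\theta^k\|g\|_2.$$

*Proof.* Let $L,R$ be the parts of $[1,n]$ to the left and right of $B$. Let $G,G'$ be the first and last $k$ positions of $B$. Then
$$J-J_B=-\log P(X_L\mid X_B,\mathbf Y_1^n)-\log P(X_R\mid X_L,X_B,\mathbf Y_1^n).$$
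By Lemmas VI.2(a) and VI.6, the two terms are within $Kdn\theta^k$ in $L^2$ of
$$-\log P(X_L\mid\mathbf Y_L,\xi_G)\qquad\text{and}\qquad-\log P(X_R\mid\mathbf Y_R,\xi_{G'}).$$
These have $L^2$ norm at most $Kn$. Each depends only on positions on one side of $E$, at distance at least $k$. Apply Lemma VI.2(c). ∎

*Proof of Theorem III.1 for the dispersion.* The variance rates exist by Lemma VI.7. If $\bar{\mathsf V}=0$, the triangle inequality for standard deviations gives $\bar V^{(d)}=\bar U^{(d)}$. Three bounds remain.

*Step 1: the upper bound on $\bar U^{(d)}$.* Take $n=\lceil e^{d\rho_\star}\rceil$. Apply the shifted estimate of Proposition VI.1 at each $i\in[\ell+1,n-\ell]$, and guess a fixed letter elsewhere. Let $N$ be the number of errors.

Each interior error indicator has mean at most $\epsilon=d^Ke^{-d\rho_\star}$. Two indicators at distance $t$ have covariance at most $\epsilon$. For $t>2\ell$, Lemma VI.2(c) also bounds it by $Kd\theta^{t-2\ell}\epsilon$. Since $n\epsilon\le d^K$ and $\ell=O(d)$, we get $\|N\|_2\le d^K$.

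Let $d_H$ denote Hamming distance. The weights $e^{-1}(n|\mathcal X|)^{-d_H(x,\hat X)}$ sum to at most one over $x\in\mathcal X^n$. Comparing them with the posterior gives
$$\mathbb E\exp\big(J-1-N\log(n|\mathcal X|)\big)\le1.$$
Since $J\ge0$, it follows that $\|J\|_2\le K+\|N\|_2\log(n|\mathcal X|)\le d^K$. Lemma VI.7 now gives
$$\bar U^{(d)}\le d^K/n\le d^Ke^{-d\rho_\star}.$$

For the other two steps, take $n=\lceil e^{4d\rho_\star}\rceil$. Call a quantity *negligible* if its absolute value is at most $d^Ke^{-2d\rho_\star}$. Both $n^{-1/2}$ and $n\theta^k$ are negligible. By Lemma VI.7, each variance at blocklength $n$, divided by $n$, differs negligibly from its rate. By Proposition VI.1,
$$\mathbb EJ_B\le d^Ke^{-d\rho_\star}\qquad\text{if }B\subseteq[\ell+1,n-\ell]\text{ and }|B|=O(d).\tag{7}$$

*Step 2: proof of (3).* Put $\imath=-\log P(X_1^n)$. Since $\iota_n=\imath-J$,
$$\operatorname{Var}\iota_n-\operatorname{Var}\imath=\operatorname{Var}J-2\operatorname{Cov}(J,\imath).$$
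By Step 1, it suffices to bound the covariance. Write $\imath=\sum_i\imath_i$ with $\imath_i=-\log P(X_i\mid X_1^{i-1})$, and let $B_i=[i-3k,i+2k]$.

Only $O(d)$ indices have $B_i\not\subseteq[\ell+1,n-\ell]$. Each contributes at most $K\sqrt{\operatorname{Var}J}\le d^K\sqrt n$, so their total is negligible after division by $n$.

For any other index, put $g_i=-\log P(X_i\mid X_{i-k}^{i-1})$. By Lemmas VI.2(a) and VI.6, $\|\imath_i-g_i\|_2\le Kd\theta^k$. Since $\|J\|_2\le Kn$, Lemma VI.8 shows that $\operatorname{Cov}(J,\imath_i)$ differs negligibly from $\operatorname{Cov}(J_{B_i},g_i)$. Both $J_{B_i}$ and $g_i$ are nonnegative, so
$$|\operatorname{Cov}(J_{B_i},g_i)|\le(k+\log|\mathcal X|)\,\mathbb EJ_{B_i}+\|J_{B_i}\|_2\,\big\|g_i\mathbb 1\{g_i>k\}\big\|_2.$$
The first term is at most $d^Ke^{-d\rho_\star}$ by (7). The second is at most $Kk^2e^{-k/2}$ by (6), and is negligible. Summing over $i$ and dividing by $n$ proves (3).

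*Step 3: the lower bound on $\bar U^{(d)}$.* Let $(D,u,u')$ attain $\omega_d$. Extend $D$ by $k$ positions on each side to obtain $E$, and by a further $2k$ to obtain $B$. Translate these intervals so that $B\subseteq[\ell+1,n-\ell]$. Define
$$g=\mathbb 1\big\{P(X_D\mid X_{E\setminus D},\mathbf Y_E)\le1/2\big\},\qquad\gamma=\mathbb Eg.$$
The smaller of two posterior masses is at most $1/2$, so $\gamma\ge\Omega_E(D,u,u')\ge\omega_d$. By (5), negligible quantities are $o(\omega_d/d)$.

By the chain rule and Lemmas VI.2(b) and VI.6,
$$J_B\ge-\log P(X_D\mid X_{B\setminus D},\mathbf Y_1^n)\ge g\log2-|\Delta|,$$
where $\|\Delta\|_2\le Kd^2\theta^k$ is negligible. Hence
$$\operatorname{Cov}(J_B,g)\ge\gamma(\log2-\mathbb EJ_B)-\|\Delta\|_2.$$
By (7) and Lemma VI.8, $\operatorname{Cov}(J,g)\ge\gamma/2$ for large $d$, uniformly over the translation.

Choose $m\ge n/(Kd)$ disjoint translates of $B$ inside $[\ell+1,n-\ell]$, and let $G$ be the sum of the corresponding indicators. Lemma VI.2(c) gives
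$$\operatorname{Var}G\le m\gamma(1+Kdn\theta^k)\le2m\gamma.$$
By Cauchy–Schwarz,
$$\operatorname{Var}J\ge\frac{\operatorname{Cov}(J,G)^2}{\operatorname{Var}G}\ge\frac{m\gamma}{8}\ge\frac{n\,\omega_d}{Kd}.$$
Passing to the rate costs a negligible amount, so $\bar U^{(d)}\ge\omega_d/(Kd)$. Together with (5), this completes the proof. ∎

## VII. Conclusion and Future Work

For hidden Markov inputs and indecomposable finite-state channels that distinguish them, we identified the exponent at which the multi-view information rate approaches the entropy rate, provided it is finite. The same exponent bounds the convergence of the dispersion rate, and it is exact for inputs of zero varentropy rate. For regular channels, the two-sided bounds are tight up to polynomial factors, and the bound for the uniform input extends to capacity.

We have not determined the true size of the $o(d)$ term for channels that are not regular, nor characterized the inputs for which (3) is tight. Deletion and insertion channels lie outside our model, because their views do not remain aligned.
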